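# A SHORT PROOF OF BALAS'S THEOREMS ON FACETS OF THE KNAPSACK POLYTOPE

Claude

*Autonomous unpublished manuscript*

Balas characterized the facets of a full-dimensional knapsack polytope that have coefficients 0 or 1 and involve at least two variables. He also gave a facet condition for a class of inequalities with integer coefficients derived from minimal covers. Both theorems are obtained here from one exchange argument. It proves that each of these inequalities is valid, and that the dimension of its face is one less than the number of feasible sets in an explicit list of $n$ sets. Necessity and sufficiency then follow together, without lifting theory or determinants.

## 1. Introduction: Covers and the inequalities derived from them

Let $N=\{1,\dots,n\}$, and let $P$ be the convex hull of the 0–1 solutions of

$$\sum_{j\in N}a_jx_j\le a_0,\qquad\text{where } a_0\ge a_1\ge\dots\ge a_n>0. \tag{1}$$

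As in [1], the assumption $a_j\le a_0$ only removes variables that vanish on $P$. It gives $\dim P=n$, since $P$ contains $0$ and the unit vectors $e_j$.

For $X\subseteq N$, write $\chi^X$ for its incidence vector and $a(X)=\sum_{j\in X}a_j$ for its *weight*. Sums of other vectors are abbreviated in the same way. The set $X$ is *feasible* if $a(X)\le a_0$, and a *cover* otherwise. A cover is *minimal* if its proper subsets are feasible.

For a cover $S$, let $j_1<j_2<\cdots$ be its elements, of which there are at least two. Put $S_h=\{j_1,\dots,j_h\}$ and $S_0=\emptyset$, so that $S_h$ is a heaviest $h$-element subset of $S$. The *extension* of $S$ is

$$E(S)=S\cup\{j\in N: a_j\ge a_{j_1}\}.$$

A minimal cover $S$ is *strong* if $(S-\{j_1\})\cup\{j\}$ is feasible for every $j\notin E(S)$. This is the definition by conditions (i)–(iii) of [1].

Balas [1], Hammer, Johnson and Peled [6], and Wolsey [12] characterized the facets of $P$ with coefficients 0 or 1. Balas also derived from minimal covers a class of valid inequalities with larger coefficients, and gave a sufficient condition for them to define facets. These results are Theorems 1 and 2 of [1], and they keep those numbers below. His proofs use three separate arguments: a chain of contradictions for necessity, block matrices with an explicitly inverted block for sufficiency, and an exchange of elements for validity.

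The standard modern treatment is by lifting; see [4, Section 7.2], [9] and the survey [7]. One first shows that a minimal cover gives a facet in its own variables. One then applies the sequential lifting theorem [10] and determines the new coefficients. This is done either by upper and lower bounds [2], or by computing the lifting function and finding a superadditive function below it [5, 8, 13]. Once these tools are available the facet property follows quickly, as in [11, Proposition 2.10]. The necessity part of Theorem 1 also requires showing that the given facet comes from a minimal cover.

The proof below needs none of these tools and uses no result from the literature. Two ingredients are taken from Balas: the idea of exchanging an element for several elements of the cover, and the $n$ sets that form the rows of his matrices. The added observation is that *each of these sets is a lightest set on the hyperplane that differs from the cover in a prescribed coordinate*. The exchange that proves validity proves this at the same time, and it does not need the cover to be minimal. The three arguments therefore become one. Its outcome is a dimension formula (Section 2), and Theorems 1 and 2 are that formula written out for two choices of coefficients (Sections 3 and 4).

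The closest result on dimensions known to us is due to Chen and Zhu [3]. They also test a family of special solutions for feasibility, and compute the dimension of the face of a valid inequality with $K$ distinct positive coefficients in time $n^{K+O(1)}$.

## 2. The dimension of a face derived from a cover

Fix a cover $S$, not necessarily minimal, and let $k=|S|-1$. Call a vector $\pi\in\{0,1,\dots,k\}^n$ *admissible* if

$$\pi_j=1\ \text{ for } j\in S,\qquad a(S_{\pi_j})\le a_j\ \text{ for } j\notin S. \tag{2}$$

Fix an admissible $\pi$, and define the *test sets*

$$R_j=\begin{cases}S-\{j\}&\text{if } j\in S,\\ (S-S_{\pi_j+1})\cup\{j\}&\text{if } j\notin S.\end{cases}$$

Then $\pi(S)=k+1$, and $\pi(R_j)=k$ for every $j$. We write $\triangle$ for symmetric difference.

**Lemma.** *Let $X\subseteq N$.*

(a) *If $\pi(X)\ge k+1$, then $a(X)\ge a(S)$.*

(b) *If $\pi(X)=k$ and $j\in X\triangle S$, then $a(X)\ge a(R_j)$.*

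**Proof.** Let $Y=S$ in (a) and $Y=R_j$ in (b). In (b), the index $j$ belongs to both or neither of $X$ and $Y$. So in both cases $Y-X\subseteq S$, and

$$|Y-X|=\pi(Y-X)\le\pi(X-Y).$$

We can therefore distribute the elements of $Y-X$ among the elements $i\in X-Y$, giving at most $\pi_i$ of them to $i$.

If $i\notin S$, its share weighs at most $a(S_{\pi_i})\le a_i$. The case $i\in S$ arises only in (b) with $j\notin S$. There $i\in S_{\pi_j+1}$, and its share is at most one element of $S-S_{\pi_j+1}$, which again weighs at most $a_i$. Summing over $i$ gives $a(Y-X)\le a(X-Y)$, that is, $a(Y)\le a(X)$. ∎

**Proposition.** *Let $S$ be a cover with $k+1$ elements, and let $\pi$ be admissible. Then $\pi x\le k$ is valid for $P$, and its face $F=\{x\in P:\pi x=k\}$ satisfies*

$$\dim F=|J|-1,\qquad J=\{j\in N: R_j\text{ is feasible}\},$$

*where $\dim\emptyset=-1$. In particular, $F$ is a facet if and only if every test set is feasible.*

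**Proof.** Validity follows from (a), since $S$ is a cover.

Let $L$ be the linear span of the vectors $\chi^X-\chi^S$, where $X$ is feasible and $\pi(X)=k$. By (b), the support $X\triangle S$ of each such vector lies in $J$, so $\dim L\le|J|$. Among these vectors are, for $j\in J$,

$$\chi^{R_j}-\chi^S=\begin{cases}-e_j&\text{if } j\in S,\\ e_j-\chi^{S_{\pi_j+1}}&\text{if } j\notin S.\end{cases}$$

They form a triangular system when the indices in $S$ are listed first, so $\dim L=|J|$. Now $\chi^S+L$ is the affine hull of $F\cup\{\chi^S\}$, and $\chi^S$ lies off the hyperplane $\pi x=k$. Hence $\dim F=\dim L-1$. ∎

## 3. Facets with coefficients 0 or 1

**Theorem 1** ([1]; see also [6, 12]). *Let $M\subseteq N$ with $|M|\ge2$. The inequality*

$$\sum_{j\in M}x_j\le k \tag{3}$$

*defines a facet of $P$ if and only if there is a strong cover $S$ such that $M=E(S)$, $|S|=k+1$, and the set $T=(S-\{j_1,j_2\})\cup\{1\}$ is feasible.*

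**Proof.** Either side of the equivalence supplies a cover $S$ with

$$|S|=k+1,\qquad S\subseteq M\subseteq E(S). \tag{4}$$

For the right side this is immediate. If (3) defines a facet, then $k$ is the largest value of $|X\cap M|$ over feasible $X$. Also $k<|M|$, since otherwise two coordinates would be constant on the facet. The last $k+1$ elements of $M$ then form a set $S$ that satisfies (4), and $S$ is a cover because $\chi^S$ violates (3).

For any cover $S$ satisfying (4), the vector $\pi=\chi^M$ is admissible. By the Proposition, (3) defines a facet exactly when all the following test sets are feasible.

(i) *The sets $S-\{j\}$, for $j\in S$.* They are feasible exactly when $S$ is minimal.

(ii) *The sets $(S-\{j_1\})\cup\{j\}$, for $j\notin M$.* Such a set is a cover if $j\in E(S)$. So the sets in (i) and (ii) are all feasible exactly when $M=E(S)$ and $S$ is strong.

(iii) *The sets $(S-\{j_1,j_2\})\cup\{j\}$, for $j\in M-S$.* They weigh at most $a(T)$, so they are feasible if $T$ is. Conversely, if $M=E(S)$, then $1\in M$ and $T$ is itself a test set: it is $R_1$ if $1\notin S$, and $R_{j_2}$ if $1\in S$. ∎

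**Example 1.** Take the inequality

$$10x_1+7x_2+5x_3+4x_4+3x_5+3x_6+2x_7+x_8\le11,$$

with the strong cover $S=\{4,5,6,7\}$ and $M=E(S)=\{1,\dots,7\}$. The test sets $R_1,\dots,R_8$ weigh $15,12,10,8,9,9,10,9$. Six of them are feasible, so $x_1+\dots+x_7\le3$ defines a face of dimension 5.

## 4. Facets with nonnegative integer coefficients

The next statement is Theorem 2 of [1] together with the converse of its facet condition. The converse is also a consequence of the results of Balas and Zemel [2].

**Theorem 2.** *Let $S$ be a minimal cover, let $k=|S|-1$, and let $1\le q\le k$. Partition $N$ into the sets*

$$N_h=\{j\in N: a(S_h)\le a_j<a(S_{h+1})\}\qquad(h=2,\dots,q),$$

$$N_1=E(S)-\bigcup_{h=2}^qN_h,\qquad N_0=N-E(S),$$

*and put $\pi_j=h$ for $j\in N_h$. Then $\pi x\le k$ is valid for $P$. It defines a facet if and only if*

$$a(S-S_{h+1})+a_j\le a_0\qquad\text{for all } j\in N_h,\quad h=0,1,\dots,q. \tag{5}$$

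**Proof.** Every element of $S$ weighs less than $a(S_2)$, so $S\subseteq N_1$. Every $j\in N_h-S$ satisfies $a(S_h)\le a_j$; for $h=1$ this is the definition of $E(S)$. Thus $\pi$ is admissible and the Proposition applies.

For $j\notin S$, condition (5) says that $R_j$ is feasible. For $j\in S$, minimality gives both the feasibility of $R_j$ and (5), since $a(S-S_2)+a_j\le a(S-\{j_2\})\le a_0$. ∎

**Example 2.** For the inequality and cover of Example 1, the choice $q=3$ gives

$$3x_1+2x_2+x_3+x_4+x_5+x_6+x_7\le3.$$

The first two test sets become $\{1\}$ and $\{2,7\}$, of weights 10 and 9, and the others do not change. All eight are now feasible, so this inequality defines a facet.

**Remark.** The exchange in [1] gives each selected element $i$ exactly $\pi_i$ elements. This is not always possible. For $X=\{1,2\}$ in Example 2, it would require writing 4 as a sum of some of the coefficients 3 and 2, each used at most once. Allowing *at most* $\pi_i$ elements, as the Lemma does, closes this small gap and removes the need to select elements at all.
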